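# Bounded and Unbounded Penalty Multipliers for Optimal Control Problems Starting on the Boundary of a State Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider relaxed optimal control problems for smooth nonlinear ordinary differential equations whose initial state lies on the boundary of a pointwise state constraint, so that the Slater condition fails. We ask when the multipliers of a penalized conditional descent method, with penalty parameters $M$ and stopping tolerances $\beta$, remain bounded in $L^1$. We assume an inward pointing control, and a linearized Slater condition for positive times at an admissible limit. For constraints of order one, we prove boundedness if $\beta=O(M^{-1/2})$. For one initially active constraint of order two, with a scalar control in an interval acting on it regularly and in both directions, we prove boundedness if $\beta=O(M^{-3/4})$. Neither rate can be weakened. For every order greater than two, we give a problem with polynomial data that satisfies the same assumptions and has a Lagrange multiplier, but whose penalty multipliers tend to infinity along every run that converges to the solution with $\beta=o(1/M)$. From order six on, this happens for a convex linear-quadratic problem.

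**Keywords:** Optimal control, state constraints, relaxed controls, penalty method, conditional descent method, degenerate multipliers.

**Mathematics Subject Classification:** 49M, 49K15

## 1 Introduction

We consider state-constrained optimal control problems for nonlinear ordinary differential equations in which the initial state lies on the boundary of a pointwise constraint, as it does for a vehicle starting at rest on the ground. The methods of Chryssoverghi, Coletsos and Kokkinis [5] minimize quadratically penalized functionals, with parameters $M^m\to\infty$, up to tolerances $\beta^m\to0$. Their convergence theorems assume that the resulting multipliers are bounded, those of the pointwise constraints in $L^1$. They verify this at admissible limits when the problem has no admissible abnormal extremal. They also report that it often holds in practice if $M^m$ grows moderately and $\beta^m$ decreases quickly. With a boundary initial state every admissible control is an abnormal extremal, and only the practical rule remains. We ask whether this rule is correct, and how quickly $\beta^m$ must decrease.

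For the relaxed method of [5], the answer depends on the order $q$ of the constraint, that is, on the number of time differentiations needed to make the control appear. We assume an inward pointing control, an admissible limit satisfying a linearized Slater condition for $t>0$, and, if $q=2$, a single initially active constraint and a regular scalar control. For $q=1$ and $q=2$, we prove that the multipliers are bounded if
$$\beta^m=O\big((M^m)^{-1+1/(2q)}\big),$$
and that every schedule violating this condition can fail. For $q\ge3$ the rule is false: in our examples, accurate solution of the penalized problems forces the multipliers to diverge, although a Lagrange multiplier exists.

For $L^1$ bounds on penalty multipliers under a Slater condition, see [7] and the references therein. For finitely many constraints, boundedness under the weaker condition of quasinormality is proved in [1]. Nondegenerate necessary conditions for boundary initial states are given in [2], [6], [9], and for constraints of higher order in [8]. These works concern the existence of multipliers, and our first-order bound is a counterpart of them for inexactly solved penalized problems. An escape of multiplier mass to a nonregular instant is described for mixed constraints in [3]. The delayed controls used in Section 2 go back to Soner [10]; see also [4]. To our knowledge, the tolerance thresholds, the second-order bound and the counterexamples are new.

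## 2 Relaxed problems and the penalized method

Let $I=[0,T]$, let $U\subset\mathbb R^{d'}$ be compact, and let $R$ be the set of relaxed controls, i.e. of weakly measurable maps from $I$ to the probability measures on $U$. With the weak star topology, $R$ is convex, metrizable and compact [11]. Classical controls are identified with Dirac relaxed controls. We write $\phi(t,\nu)=\int_U\phi(t,u)\,\nu(du)$, also for signed measures $\nu$, and $a^+=\max(a,0)$. Inequalities between vectors are componentwise.

The state $y=y_r$ and the functionals are defined by
$$y'=f(t,y,r(t)),\qquad y(0)=y^0\in\mathbb R^d,$$
$$G_l(r)=\bar g_l(y(T))+\int_0^Tg_l(t,y(t),r(t))\,dt\quad(l=0,1,2),\qquad G_3(r)(t)=g_3(t,y(t)).$$
The problem is to minimize $G_0$ over the *admissible* controls, those with $G_1(r)=0$, $G_2(r)\le0$ and $G_3(r)\le0$ on $I$. The constraints may be vector valued, and $G_1,G_2$ may be absent. We suppose that all data are of class $C^\infty$, and that all states exist on $I$ and remain in a fixed ball. The states are then uniformly Lipschitz.

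For $r\in R$ and a difference $\nu$ of two relaxed controls, let $\xi$ solve
$$\xi'=f_y(t,y,r)\xi+f(t,y,\nu),\qquad\xi(0)=0.$$
The directional derivatives are $DG_3(r,\nu)=g_{3y}\xi$ and
$$DG_l(r,\nu)=\bar g_{ly}\xi(T)+\int_0^T[g_{ly}(t,y,r)\xi+g_l(t,y,\nu)]\,dt,\qquad l=0,1,2.$$
The maps $r\mapsto y_r$, $r\mapsto G_l(r)$ and $(r,\rho)\mapsto DG_l(r,\rho-r)$ are continuous, with the uniform norm for functions of $t$ ([5, Theorems 2.2 and 2.3], [11]).

Let $(M^m)$ and $(\beta^m)$ be positive sequences with $M^m\uparrow\infty$ and $\beta^m\downarrow0$, and set
$$G^m(r)=G_0(r)+\frac{M^m}2\Big(\|G_1(r)\|^2+\|G_2(r)^+\|^2+\|G_3(r)^+\|_{L^2}^2\Big).$$
The relaxed method of [5] (Algorithm 2 there, taken here with a common penalty parameter) is the following.

**Algorithm**

*Step 1.* Put $m:=1$ and pick $r\in R$.

*Step 2.* Compute a minimizer $\bar r$ of $\rho\mapsto DG^m(r,\rho-r)$ on $R$.

*Step 3.* If $DG^m(r,\bar r-r)\ge-\beta^m$, accept $r^m:=r$, increase $m$ by one, and return to Step 2.

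*Step 4.* Determine $\alpha\in(0,1]$ by an Armijo search from $r$ towards $\bar r$.

*Step 5.* Replace $r$ by any control at which $G^m$ is at most $G^m(r+\alpha(\bar r-r))$, and return to Step 2.

The multipliers are
$$\lambda_0^m=1,\qquad\lambda_1^m=M^mG_1(r^m),\qquad\lambda_2^m=M^mG_2(r^m)^+,\qquad\lambda_3^m=M^mG_3(r^m)^+.$$
The test in Step 3 says that
$$\sum_{l=0}^2\lambda_l^mDG_l(r^m,\rho-r^m)+\int_0^T\lambda_3^m\,DG_3(r^m,\rho-r^m)\,dt\ge-\beta^m\quad\text{for every }\rho\in R.\tag{2.1}$$
By [5, Theorem 3.2 and its proof], $m\to\infty$ in every run. Moreover, the limit of a subsequence with bounded multipliers ($\lambda_3^m$ in $L^1$) is admissible and has a *Lagrange multiplier*: it satisfies the minimum principle and the complementarity conditions with $\lambda_0=1$ and a finite measure $\lambda_3$.

We also need the pointwise form of (2.1). Along $r^m$ and its state $y$, let
$$z'=-zf_y-\sum_{l=0}^2\lambda_l^mg_{ly}-\lambda_3^mg_{3y},\qquad z(T)=\sum_{l=0}^2\lambda_l^m\bar g_{ly},$$
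$$H(t,u)=z(t)f(t,y(t),u)+\sum_{l=0}^2\lambda_l^mg_l(t,y(t),u).$$
The left side of (2.1) equals $\int_IH(t,\rho-r^m)\,dt$. By measurable selection, (2.1) is therefore equivalent to
$$\int_0^TE(t)\,dt\le\beta^m,\qquad E(t):=H(t,r^m(t))-\min_{u\in U}H(t,u)\ge0.\tag{2.2}$$

We suppose from now on that $g_3(0,y^0)\le0$ and that the set $J=\{j: g_{3j}(0,y^0)=0\}$ is nonempty. Since $DG_3(r,\nu)(0)=0$, every admissible control satisfies the necessary conditions with $\lambda_0=0$ and a Dirac mass at $t=0$. For $j\in J$, define successively
$$\Gamma_j^0=g_{3j},\qquad\Gamma_j^{i+1}=\Gamma_{jt}^i+\Gamma_{jy}^if.$$
Our first assumption describes a contact of order $q\ge1$ with an inward pointing control.

**(A$_q$)** For $j\in J$ and $i<q$, the function $\Gamma_j^i$ is independent of $u\in U$ near $(0,y^0)$ and vanishes at $(0,y^0)$. There is $\hat u\in U$ such that $\Gamma_j^q(0,y^0,\hat u)<0$ for all $j\in J$.

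The second assumption concerns an admissible control $r$. Put
$$L(r,\rho)=G_3(r)+DG_3(r,\rho-r).$$

**(B)** The origin is interior to $\{DG_1(r,\rho-r):\rho\in R\}$, and there is $\tilde r\in R$ with
$$DG_1(r,\tilde r-r)=0,\qquad G_2(r)+DG_2(r,\tilde r-r)<0,\qquad L(r,\tilde r)<0\ \text{ on }(0,T].$$

This is the usual linearized Slater condition with the single instant $t=0$ removed.

Suppose (A$_q$), and take $t_1>0$ so small that, on $[0,t_1]$, all trajectories stay in the neighborhood given by (A$_q$) and satisfy strictly the constraints with $j\notin J$. For $j\in J$ and $i<q$, the chain rule gives on this interval
$$\frac d{dt}\Gamma_{jy}^i(t,y(t))+\Gamma_{jy}^if_y(t,y,r)=\Gamma_{jy}^{i+1}(t,y,r).\tag{2.3}$$
Consequently, if $\xi$ corresponds to $\rho-r$, then $L_j=L_j(r,\rho)$ satisfies
$$L_j^{(q)}=\Gamma_j^q(t,y,\rho)+\Gamma_{jy}^q(t,y,r)\xi,\qquad L_j^{(i)}(0)=0\quad(i<q).\tag{2.4}$$

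For $\rho\in R$, define the *delayed control* $\rho_\varepsilon$ to be $\delta_{\hat u}$ for $t<\varepsilon$ and $\rho(t-\varepsilon)$ for $t\ge\varepsilon$. Below, $c$ and $C$ denote positive constants that may change from line to line and never depend on $m$.

**Lemma 2.1** Suppose (A$_q$). If $t_1$ is small enough, there are $c,C$ such that, for all $r,\rho\in R$ and $0<\varepsilon\le t_1$:

(i) $\|DG_l(r,\rho_\varepsilon-\rho)\|\le C\varepsilon$ for $l=0,1,2,3$, with the uniform norm for $l=3$;

(ii) for $j\in J$ and $0\le t\le t_1$,
$$L_j(r,\rho_\varepsilon)(t)\le L_j(r,\rho)\big((t-\varepsilon)^+\big)-c\min(t,\varepsilon)\,t^{q-1}.$$

**Proof.** (i) If $\phi(s,u)$ is continuous, and Lipschitz in $s$ uniformly in $u$, a translation of the variable gives $\|\int_0^t\phi(s,\rho_\varepsilon-\rho)\,ds\|\le C\varepsilon$. Apply this to $f$ and $g_l$ along $y_r$, and use Gronwall's inequality.

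(ii) We omit the index $j$. Let $\xi$ and $\xi_\varepsilon$ correspond to $\rho-r$ and $\rho_\varepsilon-r$. Then $\|\xi_\varepsilon(s)\|\le Cs$, and $\|\xi_\varepsilon-\xi\|_\infty\le C\varepsilon$ by the proof of (i). Put $e=\min(t,\varepsilon)$ and $\Delta(t)=L(r,\rho_\varepsilon)(t)-L(r,\rho)((t-\varepsilon)^+)$. By (2.4), $\Delta$ is of class $C^{q-1}$, its derivatives of order less than $q$ vanish at $0$, and
$$\begin{aligned}\Delta^{(q-1)}(t)={}&\int_0^e\Gamma^q(s,y(s),\hat u)\,ds\\&+\int_0^{t-e}\big[\Gamma^q(s+\varepsilon,y(s+\varepsilon),\rho(s))-\Gamma^q(s,y(s),\rho(s))\big]ds\\&+\int_0^{t-e}\Gamma_y^q(s,y,r)(\xi_\varepsilon-\xi)\,ds+\int_{t-e}^t\Gamma_y^q(s,y,r)\xi_\varepsilon\,ds.\end{aligned}$$
For small $t_1$ the first term is at most $-2ce$, and each of the others is at most $Cet$. Hence $\Delta^{(q-1)}(t)\le-c\min(t,\varepsilon)$ on $[0,t_1]$, after decreasing $t_1$. Integrate $q-1$ times, using $\min(s,\varepsilon)\ge(s/t)\min(t,\varepsilon)$ for $s\le t$. ∎

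## 3 Bounds for the multipliers

In the next two theorems $(r^m)$ is any sequence satisfying (2.1), for instance one generated by the Algorithm. Subsequences keep the same notation.

**Theorem 3.1** Suppose (A$_q$), and let a subsequence $(r^m)$ converge to an admissible control $r$ satisfying (B). Along this subsequence, $(\lambda_1^m)$ and $(\lambda_2^m)$ are bounded, and
$$\int_0^Tt^{q-1}\|\lambda_3^m(t)\|\,dt\le C\big(1+M^m(\beta^m)^{2q}\big).\tag{3.1}$$
In particular, if $q=1$ and $\beta^m=O((M^m)^{-1/2})$, then $(\lambda_3^m)$ is bounded in $L^1$.

**Proof.** We first show that
$$\|\lambda_1^m\|+\|\lambda_2^m\|+\int_0^Tt^q\|\lambda_3^m(t)\|\,dt\le C.\tag{3.2}$$
By (B), there are finitely many controls $\rho^i$ such that the origin is interior to the convex hull of the vectors $DG_1(r,\rho^i-r)$. (If $G_1$ is absent, take only $\tilde r$.) This remains true if we redefine each $\rho^i$ to be $\tilde r$ on a short interval $[0,\tau]$. It also remains true if we then replace $\rho^i$ by $\tilde r+\alpha(\rho^i-\tilde r)$, since the vectors are only multiplied by $\alpha$. For small $\alpha>0$, each $\rho^i$ now satisfies the two strict inequalities in (B), because $L(r,\rho^i)=L(r,\tilde r)$ on $[0,\tau]$ and $[\tau,T]$ is compact.

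Fix a small $\varepsilon>0$. The delayed controls $\rho_\varepsilon^i$ retain the convex hull property and both strict inequalities. This follows from Lemma 2.1 (ii) for $j\in J$, $t\le t_1$, and from Lemma 2.1 (i) in all other cases. By continuity, for large $m$ the convex hull of the vectors $DG_1(r^m,\rho_\varepsilon^i-r^m)$ contains a fixed ball about the origin, and
$$G_2(r^m)+DG_2(r^m,\rho_\varepsilon^i-r^m)\le-c,\qquad L(r^m,\rho_\varepsilon^i)(t)\le-ct^q\quad\text{on }I.$$
For $j\in J$ and $t\le\varepsilon$, the last inequality is Lemma 2.1 (ii) itself.

Choose $i$ with $\lambda_1^mDG_1(r^m,\rho_\varepsilon^i-r^m)\le-c\|\lambda_1^m\|$, and take $\rho=\rho_\varepsilon^i$ in (2.1). Adding to the left side the nonnegative terms $\lambda_2^mG_2(r^m)$ and $\int_I\lambda_3^mG_3(r^m)\,dt$, we obtain (3.2).

Next, let $m$ be so large that $\varepsilon:=\beta^m\le t_1$, and take $\rho=(r^m)_\varepsilon$ in (2.1). Write $h=G_3(r^m)=L(r^m,r^m)$. By (3.2) and Lemma 2.1 (i), the terms with $l\le2$ and the integral over $[t_1,T]$ are $O(\varepsilon)$. By Lemma 2.1 (ii),
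$$c\sum_{j\in J}\int_0^{t_1}\min(t,\varepsilon)t^{q-1}\lambda_{3j}^m\,dt\le C\varepsilon+M^m\sum_{j\in J}\int_0^{t_1}h_j^+(t)\big[h_j((t-\varepsilon)^+)-h_j(t)\big]dt.$$
The last integrals are nonpositive, by $h_j(0)=0$ and the Cauchy–Schwarz inequality. Therefore $\int_\varepsilon^{t_1}t^{q-1}\|\lambda_3^m\|\,dt\le C$. On $[0,\varepsilon]$ we have $\|\lambda_3^m(t)\|\le CM^mt^q$ by (2.4), so this interval contributes at most $CM^m\varepsilon^{2q}$. The interval $[t_1,T]$ is covered by (3.2). ∎

For $q=2$, estimate (3.1) controls only the first moment of $\lambda_3^m$. To control its mass, we suppose in addition:

**(C)** The set $J$ has one element, $U$ is a compact interval of $\mathbb R$, and the function $u\mapsto\Gamma^q(0,y^0,u)$ takes both signs on $U$ and has no critical point in $U$.

No convexity of the cost, and no second-order optimality condition, is required.

**Theorem 3.2** Suppose (A$_2$) and (C), and let a subsequence $(r^m)$ converge to an admissible control $r$ satisfying (B). If $\beta^m=O((M^m)^{-3/4})$, then all multipliers are bounded along this subsequence, $(\lambda_3^m)$ in $L^1$. In particular, $r$ has a Lagrange multiplier.

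**Proof.** We omit the index $m$ and the index of the initially active constraint. Let $h$ be the value of this constraint along the state $y$ of $r^m$. On $[0,t_1]$ put
$$\mu=Mh^+,\qquad n(t)=\int_t^{t_1}\mu\,ds,\qquad\sigma(t)=\int_t^{t_1}n\,ds.$$
By Theorem 3.1, $\sigma$, $\lambda_1$, $\lambda_2$ and $z(t_1)$ are uniformly bounded, and it remains to bound $K:=n(0)$.

*(a) Reduction of the Hamiltonian.* By (2.3), the function $\tilde z=z-n\Gamma_y^0-\sigma\Gamma_y^1$ satisfies
$$\tilde z'=-\tilde zf_y-\sum_{l=0}^2\lambda_lg_{ly}-\sigma\Gamma_y^2,\qquad\tilde z(t_1)=z(t_1).$$
Hence $\tilde z$ is uniformly bounded and Lipschitz. Since $\Gamma_y^0f$ is independent of $u$, we have, up to a function of $t$ alone,
$$H=\sigma\Gamma^2+\tilde zf+\sum_{l=0}^2\lambda_lg_l.$$
By (C), if $t_1$ is small, $u\mapsto a=\Gamma^2(t,y(t),u)$ is a diffeomorphism of $U$ onto an interval $[a_-(t),a_+(t)]$ containing a fixed interval $[-c_0,c_0]$. In the variable $a$,
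$$H=\sigma(t)a+\phi(t,a),$$
where $a_\pm$ and $\phi_a$ are bounded and Lipschitz in all their arguments, uniformly in $m$. The mean of $a$ under $r^m(t)$ is $h''(t)$.

*(b) A Lipschitz supporting slope.* Let $k_0(t)+k_1(t)a$ be a supporting line, at $a=0$, of the convex envelope of $\phi(t,\cdot)$. Then $\chi=\phi-k_0-k_1a$ is nonnegative and vanishes at points $a_1\le0\le a_2$, possibly both equal to $0$. For $a_-(t)\le a\le0\le b\le a_+(t)$, consider the divided difference
$$D(t,a,b)=\int_0^1\phi_a(t,a+s(b-a))\,ds.$$
These properties of $\chi$ give $D(t,a,a_2)\le k_1(t)\le D(t,a_1,b)$. (If both arguments are $0$, use that $\chi_a$ vanishes at an interior minimum.) Thus
$$k_1(t)=\min_{0\le s_2\le1}\ \max_{0\le s_1\le1}D\big(t,s_1a_-(t),s_2a_+(t)\big),$$
so $k_1$ is uniformly bounded and Lipschitz. The function $\omega=\sigma+k_1$ is therefore uniformly bounded and satisfies
$$|\omega'+n|\le C.\tag{3.3}$$

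Up to a function of $t$, we have $H=\omega a+\chi$. We claim that
$$\min_a(\omega a+\chi)\le-c\omega^2.$$
Suppose that $\omega\ge0$; the other case is symmetric. If $a_1\le-c_0/2$, take $a=a_1$ and use the bound on $\omega$. Otherwise $\chi_a(t,a_1)=0$, and we take $a=a_1-\alpha\omega$ with a small fixed $\alpha>0$. This gives the value at most $-\alpha\omega^2+C\alpha^2\omega^2$, which proves the claim. Since $\chi\ge0$, it follows that
$$E\ge\omega h''+c\omega^2\quad\text{a.e. on }[0,t_1].\tag{3.4}$$

*(c) The mass before $\omega$ changes sign.* Suppose that $K\to\infty$ along a subsequence. Put $\ell_0=(\beta/K^2)^{1/3}$. The assumption on $\beta$ gives
$$M\beta\ell_0/K=M\beta^{4/3}K^{-5/3}\to0.\tag{3.5}$$
Let $\tau$ be the first time at which $n=K/2$. Then $h(\tau)\ge0$, and $\tau\to0$ because $K\tau/2\le\sigma(0)$. By (3.3), $\omega'\le-K/4$ on $[0,\tau]$ for large $K$. Hence there is $t_*\in[0,\tau]$ such that $\omega>0$ on $[0,t_*)$, $\omega<0$ on $(t_*,\tau]$, and
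$$|\omega(s)|\ge\frac K4|s-t_*|\quad\text{on }[0,\tau].$$
For $t\le t_*$, relations (2.2), (3.4) and $h(0)=h'(0)=0$ give
$$h(t)\le\int_0^t(t-s)\Big(\frac E\omega-c\omega\Big)ds\le\frac{4\beta}K-cKt^3.\tag{3.6}$$
So on $[0,t_*]$ the function $h$ is at most $4\beta/K$, and it is positive only for $t\le C\ell_0$. By (3.5), the mass of $\mu$ on $[0,t_*]$ tends to zero. Setting $\ell=\tau-t_*$ and $\eta=\max_{[t_*,\tau]}h$, we conclude that
$$M\ell\eta\ge K/4.\tag{3.7}$$

*(d) The mass after $\omega$ changes sign.* For large $K$ we have $t_*+5\ell\le t_1$. Since $\omega(\tau)\le-K\ell/4$ and $\omega'\le C$, we also have
$$-\omega(s)\ge\frac K8\min(s-t_*,\ell)\quad\text{on }[t_*,t_*+5\ell].$$
As $n(\tau)=K/2$, there is $t^*\in[t_*+4\ell,t_*+5\ell]$ with $h(t^*)\le K/(2M\ell)\le2\eta$. Let $\mathcal G$ be the Dirichlet Green function of $-d^2/dt^2$ on $[t_*,t^*]$. For $t\in[t_*,\tau]$,
$$h(t)=\frac{t^*-t}{t^*-t_*}h(t_*)+\frac{t-t_*}{t^*-t_*}h(t^*)-\int_{t_*}^{t^*}\mathcal G(t,s)h''(s)\,ds,$$
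and $0\le\mathcal G(t,s)\le\min(s-t_*,\ell)\le8|\omega(s)|/K$. By (3.4), $-h''\le E/|\omega|-c|\omega|$ on $(t_*,t^*)$. Using (3.6) at $t_*$ and (2.2), we get
$$h(t)\le\frac{12\beta}K+\frac\eta2-c\int_{t_*}^{t^*}\mathcal G(t,s)|\omega(s)|\,ds,\qquad t\in[t_*,\tau].$$
Taking the maximum over $t$ gives $\eta\le24\beta/K$. Now take $t=\tau$, where $h(\tau)\ge0$. On $[\tau,\tau+\ell]$ we have $\mathcal G(\tau,s)\ge\ell/2$ and $|\omega|\ge K\ell/8$. Hence $cK\ell^3\le\beta/K$, that is, $\ell\le C\ell_0$. Therefore $M\ell\eta\to0$ by (3.5), which contradicts (3.7). ∎

In practice, with $M^m=10^m$, these theorems allow $\beta^m=10^{-m/2}$ for constraints of order one and $\beta^m=10^{-3m/4}$ for a constraint of order two. The next theorem shows that both rates, and the restriction on the order, are necessary.

**Theorem 3.3** In each of the following cases there is a problem with polynomial data and one pointwise constraint that satisfies (A$_q$) and (C), has a unique optimal relaxed control $r^*$, and has the stated property. The control $r^*$ is classical, satisfies (B), and has a Lagrange multiplier.

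(i) Let $q\ge1$. If $\beta^m(M^m)^{1-1/(2q)}$ is unbounded, some run of the Algorithm has $r^m\to r^*$ and $(\lambda_3^m)$ unbounded in $L^1$.

(ii) Let $q\ge3$. If $M^m\beta^m\to0$, then $\|\lambda_3^m\|_{L^1}\to\infty$ for every sequence that satisfies (2.1) and converges to $r^*$. Some runs of the Algorithm do converge to $r^*$.

(iii) Let $q\ge6$. The problem is convex and linear-quadratic. If $(M^m\beta^m)$ is bounded, every sequence satisfying (2.1) converges to $r^*$ and has $\|\lambda_3^m\|_{L^1}\to\infty$.

Parts (ii) and (iii) apply in particular to the exact minimizers of $G^m$. The three parts are proved by Examples 1, 2 and 3.

## 4 Examples

Let $I=[0,1]$. In all examples the system is a chain of $q$ integrators, and $y$ now denotes its first component:
$$y^{(q)}=w,\qquad y(0)=\dots=y^{(q-1)}(0)=0,\qquad G_3=y\le0.$$
For a relaxed control, $w$ is its barycenter, while running costs are averaged as in Section 2. Assumptions (A$_q$) and (C) hold whenever $U$ is an interval with $0$ in its interior. We have $y=Sw$, where
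$$Sw(t)=\int_0^t\frac{(t-s)^{q-1}}{(q-1)!}w(s)\,ds,\qquad S^*\mu(s)=\int_{[s,1]}\frac{(t-s)^{q-1}}{(q-1)!}\,\mu(dt).$$
We write $\mu=My^+$ for the multiplier and $\|\mu\|$ for its mass, and we usually omit the index $m$.

**Example 1.** Let $U=[-1,1]$ and $G_0=\frac12\int_0^1w^2dt$. The unique optimal control is $0$, with Lagrange multiplier $\lambda_3=0$, and (B) holds with the constant control $-1$. Up to a function of $t$, $H=\frac12u^2+uS^*\mu$.

Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $\psi\ge0$ and $|\psi^{(q)}|\le1$, and let $\kappa=\int\psi\,dt\le1$. For $0<\ell\le1$, the control
$$w_\ell(t)=\ell^{q-1}\psi^{(q)}(t/\ell)$$
has the state $\ell^{2q-1}\psi(t/\ell)$, so that $\|\mu\|=\kappa M\ell^{2q}$. Both $w_\ell$ and $S^*\mu$ vanish outside $[0,\ell]$, and $0\le S^*\mu\le\ell^{q-1}\|\mu\|$. Since $E\le\frac12(w_\ell+S^*\mu)^2$, the control $w_\ell$ passes the test at stage $m$ if
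$$\ell^{2q-1}(1+\kappa M^m\ell^{2q})^2\le\beta^m.\tag{4.1}$$
If (4.1) holds at one stage, it holds at all earlier stages.

Suppose that $\beta^m(M^m)^{1-1/(2q)}$ is unbounded, and let $K\ge1$. There are then arbitrarily large $m'$ such that (4.1) holds at stage $m'$ with $\ell=(K/(\kappa M^{m'}))^{1/(2q)}$. The multiplier of this $w_\ell$ at stage $m'$ has mass $K$.

Start the Algorithm at such a control, for $K=1$. It is accepted at least up to stage $m'$. It is rejected at some later stage $m$, because the derivative of $G^m$ in the direction of the zero control is at most $-\frac12\|w_\ell\|_{L^2}^2$. Step 2 then gives the nonzero classical control $\max(-1,-S^*\mu)$, so the convex combination in Step 5 has positive cost. Since $G^m(w_\ell)\to0$ as $\ell\to0$, Step 5 allows us to move to a control of the above type for $K=2$, with a new $m'\ge m$ and with $\ell$ as small as we wish. Continuing with $K=3,4,\dots$ proves Theorem 3.3 (i).

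A variant shows that the interval in (C) cannot be replaced by an arbitrary compact set. Let $q=2$, $U=\{-1,0,1\}$, $\beta=M^{-3/4}$, $K=(M\beta/4)^{1/3}$ and $\ell=1/(2K)$. Take $y=K(M\ell)^{-1}\psi(t/\ell)$, so that $w=y''$ satisfies $|w|\le8K^4/M\to0$, and let $r=(1-|w|)\delta_0+|w|\delta_{\operatorname{sgn}w}$. Then $0\le S^*\mu\le\frac12$, hence $E\le|w|$ and $\int E\,dt\le4K^3/M=\beta$. However, $\|\mu\|=\kappa K\to\infty$.

In the next two examples, a contact with the constraint at $t=1$ perturbs the penalized solution, and this perturbation is amplified near $t=0$. The following lemma describes the amplification. We split $\mu=\mu_0+\mu_1$ into its parts on $[0,\frac12]$ and $(\frac12,1]$, and we put
$$P=\int t^q\mu_0\,dt=q!\,\|S^*\mu_0\|_{L^1}.$$

**Lemma 4.1** Let $q\ge3$ and $-t^{2q-2}\le y^*\le-\frac14t^{2q-2}$ on $[0,\frac12]$. Suppose that, along a sequence $M\to\infty$,
$$y=y^*+S(\theta+\zeta-S^*\mu_0),\qquad\|\zeta\|_{L^2}=O(M^{-1/2}),\qquad\|\mu_0\|=O(1).$$
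Let $\eta\ge0$ tend to zero along this sequence.

(i) If $S\theta\le C\eta t^q$ on $[0,\frac12]$, then $P\le C\eta^{q/(q-2)}+o(M^{-1/2})$.

(ii) If $S\theta=\eta t^q(1+O(t)+o(1))$ uniformly on $[0,\frac12]$, then $\eta=O(M^{-(q-2)/(2q-1)})$.

**Proof.** (i) We have $SS^*\mu_0\ge0$ and $|S\zeta|\le CM^{-1/2}t^{q-1/2}$. Hence, at each point of $[0,\frac12]$ where $y>0$,
$$t^{2q-2}\le C\eta t^q+CM^{-1/2}t^{q-1/2}.$$
The support of $\mu_0$ therefore lies in
$$\big[0,\ C(\eta^{1/(q-2)}+M^{-1/(2q-3)})\big].\tag{4.2}$$
The assertion follows, since $\|\mu_0\|$ is bounded and $q/(2q-3)>1/2$.

(ii) Put $\ell=\eta^{1/(q-2)}$. If the assertion fails, then $M\ell^{2q-1}\to\infty$ along a subsequence. By (4.2), $\mu_0$ is then supported in $[0,C\ell]$, so $SS^*\mu_0\le C\ell^{q-1}t^q$. Also $S\zeta=o(\ell^{2q-1})$ on $[0,\ell]$. Thus, on $[\ell/4,\ell/2]$,
$$y\ge\ell^{q-2}t^q\big(1-2^{2-q}-o(1)\big)\ge c\ell^{2q-2}.$$
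This gives $\|\mu_0\|\ge cM\ell^{2q-1}\to\infty$, a contradiction. ∎

**Example 2.** Let $q\ge3$, and define
$$y^*=-t^{2q-2}(1-t),\qquad w^*=(y^*)^{(q)},\qquad\Phi=\kappa t^q(1-t)^2,\qquad\varphi=\Phi^{(q)},$$
where now $\kappa>0$ is chosen so that $\|\varphi\|_{L^2}=1$. Let $U$ be an interval whose interior contains $[-1,1]$ and the range of $w^*$. Since $\varphi$ is a polynomial of degree $2\le q-1$, the quantity
$$X=\int_0^1\varphi\,(w-w^*)\,dt$$
is an affine function of the final state. The cost is
$$G_0=\frac12\int_0^1(w-w^*)^2dt-\frac12X^2+\frac14X^4-(1+X)^2y(1).$$
By the Jensen and Cauchy–Schwarz inequalities, $G_0\ge X^4/4$ on admissible relaxed controls, and $G_0=0$ only at $w^*$. So $w^*$ is the unique optimal control, and (B) holds with the constant control $-1$. Up to a function of $t$,
$$H=\tfrac12(u-w^*-v)^2,\tag{4.3}$$
where
$$v=\big(X-X^3+2(1+X)y(1)\big)\varphi+S^*\big((1+X)^2\delta_1-\mu\big).$$
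At $w^*$, the choice $\mu=\delta_1$ gives $v=0$. Hence the Dirac mass $\delta_1$ at $t=1$ is a Lagrange multiplier.

Let $r^m\to w^*$ satisfy (2.1) with $M\beta\to0$, and suppose that $\|\mu\|$ is bounded along a subsequence. Since $y\to y^*$ in $C^{q-1}$ and $y^*<0$ on $(0,1)$, the supports of $\mu_0$ and $\mu_1$ shrink to $0$ and to $1$. In particular $P\to0$. Along a further subsequence, $v$ converges uniformly to $(1-\lim\|\mu_1\|)S^*\delta_1$. Passing to the limit in (2.1), we find that $w^*$ minimizes the limit of (4.3). As $w^*$ takes interior values, $v\to0$ and $\|\mu_1\|\to1$. For large $m$, the function $w^*+v$ therefore takes values in $U$, and (2.2) and Jensen's inequality give
$$w-w^*=v+\zeta_0,\qquad\|\zeta_0\|_{L^2}\le(2\beta)^{1/2}.\tag{4.4}$$

Since $(y^*)'(1)=1$, the support of $\mu_1$ is an interval ending at $1$, of length $(1+o(1))y(1)$, and $\|\mu_1\|=(\frac12+o(1))My(1)^2$. Hence $y(1)\sim(2/M)^{1/2}$. Take the scalar product of (4.4) with $\varphi$. Using $S\varphi=\Phi$, $\Phi(1)=0$ and $\int\Phi\mu_1\,dt=O(1/M)$, we obtain
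$$X^3+\int\Phi\mu_0\,dt=(2\sqrt2+o(1))M^{-1/2}.\tag{4.5}$$
The integral here lies between $\kappa P/4$ and $\kappa P$.

We also have $S^*\mu_1=\|\mu_1\|S^*\delta_1+O(M^{-1/2})$ uniformly. So (4.4) takes the form $w-w^*=\theta+\zeta-S^*\mu_0$, with $\|\zeta\|_{L^2}=O(M^{-1/2})$ and
$$\theta=(X-X^3)\varphi+AS^*\delta_1,\qquad A=(1+X)^2-\|\mu_1\|.$$
Applying $S$ and evaluating at $t=1$ gives $|A|\le C(P+M^{-1/2})$. Thus Lemma 4.1 (i) applies with $\eta=X^++P+M^{-1/2}$. Since $P\to0$, it yields
$$P\le C(X^+)^{q/(q-2)}+o(M^{-1/2}).$$
As $X\to0$ and $q/(q-2)\le3$, relation (4.5) now implies
$$X\ge cM^{-(q-2)/(2q)}.$$
In particular $X>0$, and (4.5) shows that $P$, and hence $A$, is $O(M^{-1/2})=o(X)$. Therefore $S\theta=\kappa Xt^q(1+O(t)+o(1))$. Lemma 4.1 (ii) gives $X=O(M^{-(q-2)/(2q-1)})$, contradicting the lower bound. This proves that $\|\mu\|\to\infty$.

It remains to exhibit a run converging to $w^*$. Start at a minimizer of $G^1$, and take a minimizer of $G^m$ at each execution of Step 5. The minimizers of $G^m$ converge to $w^*$, by compactness and uniqueness, so it suffices to show that none of them is accepted forever. A control accepted forever is admissible, since (2.1) with $\rho=w^*$ bounds $M^m\|y^+\|_{L^2}^2$. An admissible minimizer of a penalized functional is optimal, and so equals $w^*$. But the constant sequence $w^*$ has zero multipliers, which we have just excluded. This proves Theorem 3.3 (ii).

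**Example 3.** Let $q\ge6$, $y^*=-t^{2q-2}(1-t)^2$ and $w^*=(y^*)^{(q)}$. Consider the cost and the equality constraint
$$G_0=\frac12\int_0^1(w-w^*)^2dt-y(1),\qquad G_1=\int_0^1(y-y^*)\,dt=0.$$
Let the interior of the interval $U$ contain $0$, the range of $w^*$, and the negative constant control for which $G_1=0$. This constant control gives (B). The unique optimal control is $w^*$. Formula (4.3) holds with
$$v=S^*(\delta_1-\mu)-\lambda_1S^*1,$$
so $\lambda_1=0$, $\lambda_3=\delta_1$ is a Lagrange multiplier.

Let $(r^m)$ satisfy (2.1) with $M\beta$ bounded. Since $G^m$ is convex on $R$, we have $G^m(r^m)\le G^m(w^*)+\beta=\beta$. Every accumulation point is therefore admissible and optimal, and $r^m\to w^*$. By Theorem 3.1, $\lambda_1$ is bounded, so $G_1(r^m)=O(1/M)$.

Suppose that $\|\mu\|$ is bounded along a subsequence. The functions $S^*\delta_1$ and $S^*1$ form a basis of $V=\operatorname{span}\{(1-t)^{q-1},(1-t)^q\}$. Hence the argument of Example 2 gives again $P\to0$, $\|\mu_1\|\to1$ and (4.4).

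Since $(y^*)''(1)=-2$, the states $y$ are concave on a fixed neighborhood of $1$. So the support of $\mu_1$ is an interval with left end $1-\ell$, where $y(1-\ell)=0$ and $\ell\to0$. The centroid of a concave density on an interval lies in its middle third. Consequently, for large $m$,
$$b:=\int(1-t)\mu_1\,dt\in[\ell/4,\,2\ell].$$

Let $p$ be the orthogonal projection of $(1-t)^{q-2}/(q-2)!$ onto $V^\perp$ in $L^2(I)$. Then $p(t)=(1-t)^{q-2}Q(t)$, where $Q$ has degree at most two, $Q(1)>0$, and $Q$ is orthogonal to the affine functions for the weight $(1-t)^{2q-3}$. It follows that $Q$ changes sign exactly twice in $(0,1)$. Therefore
$$p(0)>0.$$

Expanding the kernel of $S^*\mu_1$ to first order at the final time, we can write (4.4) as
$$w-w^*=bp+\theta_1+\zeta_0-S^*\mu_0,$$
where $\theta_1$ is within $C\ell^2$ of $V$ in the uniform norm. The scalar products of $w-w^*$ with $S^*\delta_1$ and $S^*1$ are $y(1)$ and $G_1(r^m)$. Hence
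$$\|\theta_1\|_\infty\le C\big(\ell^2+P+M^{-1/2}+|y(1)|\big).\tag{4.6}$$

Put $N=\ell+P+M^{-1/2}$. By (4.6), $\|w-w^*\|_{L^1}\le C(N+|y(1)|)$. Since $(y^*)'(1)=0$, the same bound holds for $|y'|$ on $[1-\ell,1]$. Integrating from $1-\ell$ and using $\ell\to0$, we get
$$|y|\le C\ell N\quad\text{on }[1-\ell,1].$$
Thus $\theta=bp+\theta_1$ is uniformly $O(N)$, and Lemma 4.1 (i) gives $P=o(N)$. Moreover $\frac12\le\|\mu_1\|\le CMN^3$, so $N\ge cM^{-1/3}$ and $M^{-1/2}=o(N)$. It follows that $N\sim\ell$, that $b\ge cM^{-1/3}$, and, by (4.6), that $\|\theta_1\|_\infty=o(b)$.

Lemma 4.1 (ii) now applies with $\eta=bp(0)/q!$, and gives
$$M^{-1/3}=O\big(M^{-(q-2)/(2q-1)}\big).$$
This is impossible, because $(q-2)/(2q-1)>1/3$ for $q\ge6$. Hence $\|\mu\|\to\infty$, which proves Theorem 3.3 (iii). We do not know whether six is the smallest order at which a convex linear-quadratic problem can behave in this way.
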